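# The Emergence of Efficient Grammar through Form Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wechsler, Shearer and Erk (2025) showed that, under a simple reinforcement rule, an optional marker becomes obligatory when it marks the rarer of two messages. They proposed that such learning makes languages efficient. We prove this for any number of messages and markers, assuming distinct message probabilities, no forgetting, and speakers who try shorter forms first, in a fixed order for each message. The language converges almost surely, and the limiting form probabilities are a rearrangement of the message probabilities. At most one bit of the message is lost, and the mean number of markers per utterance is at most half the message entropy. If any grammar over the same markers loses at most one bit and has mean length $L'$, then the emergent grammar has mean length at most $L'+O(1+\sqrt{L'})$. The square root cannot be improved.

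## 1 Efficient grammar through learning

Languages leave a great deal unsaid. Frequent meanings tend to go unmarked and rare ones carry extra morphemes, so that hearers learn much at little cost to speakers (Greenberg 1966, Gibson et al. 2019, Haspelmath 2021). But no speaker surveys the possible grammars and picks an economical one. Can the economy of a whole system arise from speakers who only count what they have heard? If so, how close does it come to the best that could be designed?

Wechsler, Shearer and Erk (2025), henceforth WSE, take a first step with their Form Competition Model. It has two messages and one optional marker. The marker becomes obligatory if it marks the rarer message, and stays optional if it marks the more common one. WSE see in this a general tendency for languages to gain informativeness at a minimal cost in complexity.

With many markers the claim is much less evident. A short form is then wanted by many messages, and a frequent message may capture the only short form open to a rarer one. The displaced message may displace others in turn. Nothing in the learning rule takes account of these costs.

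We show that efficiency emerges nonetheless. Our results cover any finite or countable set of messages and any inventory of markers. We assume that message probabilities are distinct, that nothing is forgotten, and that the forms of each message are tried in a fixed order, shortest first.

The first finding is a conservation law (Section 3). The language converges almost surely, and in the limit the $r$th most frequent form has exactly the probability of the $r$th most frequent message. This holds even when forms remain ambiguous and messages remain in free variation. Adding a marker to a form in use always makes it rarer, and no form keeps more than two meanings.

The main finding is that the limit is close to optimal (Section 4). No grammar over the same markers that is at least as informative can save more than the order of the square root of the mean length. Thus the relative advantage of design over learning vanishes as utterances grow longer, uniformly over inventories and message probabilities. Proofs are in the Appendices.

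## 2 Components of the model

### 2.1 Messages, markers and forms

We start from a finite or countable inventory of **markers**, such as ACC for objects and PL for plurals. Each marker is true of some situations and false of others. Their meanings may overlap, entail one another or be redundant.

A **form** is a finite set $u$ of markers, and its **length** is $|u|$. A **message** $m$ is identified with the finite set of markers true of it, its **full form**. Situations that no marker distinguishes therefore count as one message. A speaker may omit true markers but may not add false ones, so the forms available for $m$ are the sets $u\subseteq m$.

**Message probabilities.** The messages $m_1,m_2,\ldots$ have positive probabilities $p_r=p(m_r)$, with

$$p_1>p_2>p_3>\cdots. \tag{1}$$

If there are only $N$ messages we put $p_{N+1}=0$.

**Form preferences.** Each message has a fixed **list** of all its available forms, in order of nondecreasing length. Its full form comes last. Forms of equal length may be ordered in any way, and differently for different messages.

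### 2.2 Measures of efficiency

A **grammar** is a joint distribution $Q$ of a message $M$ and a form $U\subseteq M$, in which $M$ has distribution $p$. This allows both ambiguity and free variation.

We measure complexity by the **mean length** $L(Q)=\mathrm E_Q|U|$. We measure informativeness by the **loss** $H_Q(M\mid U)$, the number of bits of the message that a Bayesian hearer fails to receive. The grammar is **unambiguous** if its loss is zero.

### 2.3 Relation to other proposals

Rigorous work on reinforcement in signaling games has mostly asked whether communication succeeds. It does so almost surely with two equiprobable states and two signals (Argiento et al. 2009), but larger games can settle into pooling (Hu, Skyrms and Tarrès 2011). Shearer (2025) proves that a sequential reinforcement rule reaches a signaling system in Lewis games with $N$ states and $N$ signals. In those games any signal can express any state. Here forms have parts, their meanings restrict their use, and the question is how long the resulting code is. Our closest predecessors are Theorems 4 and 5 of WSE, which are the two-message case of our Theorem 1.

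Giving each meaning the simplest form not claimed by a more probable meaning is a familiar idea. It appears in Horn's (1984) division of pragmatic labor and Blutner's (2000) bidirectional optimization, and a similar greedy protocol is used in machine teaching (Ferri et al. 2024). Theorem 2 says when learning produces this pairing.

Our urn estimates use standard martingale methods (Beggs 2005, Pemantle 2007). The entropy bound in Theorem 3b rests on a case of the edge-isoperimetric inequality for the cube (Harper 1964). The comparison with other grammars rests on Lemma 5, which has two ancestors. Lehman and Ron (2001) re-pair matched sets in order to join them by disjoint chains. Hillion (2014) and Samson (2022) prove concavity of entropy along suitable interpolations on graphs, including the cube. We need a strict concavity that does not depend on the size of the inventory, and we prove it directly.

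## 3 The Form Competition Model with many markers

### 3.1 A production algorithm

WSE state their Form Competition Model for one marker. We extend it by letting the speaker try forms one after another, as in their Sequential Model.

The state of learning consists of counts $c(m,u)$ for $u\subseteq m$. The start values are positive, with a finite sum for each form.

**Step 1. Select a message.** Draw $m$ from $p$, independently of the past.

**Step 2. Produce an utterance.** Go down the list of $m$. On reaching a form $u\neq m$, utter it with the Harley-Roth-Erev probability

$$x(m,u)=\frac{c(m,u)}{\sum_{m'\supseteq u}c(m',u)}, \tag{2}$$

and otherwise go on to the next form. On reaching the full form, utter it.

**Step 3. Update the history.** Add 1 to $c(m,u)$ for the form $u$ that was uttered, and return to Step 1.

The speaker receives no feedback from a hearer. We write $Q_k$ for the conditional distribution of the next message and form after $k$ utterances. WSE's model is the case in which the messages are $\varnothing$ (subject) and $\{\mathrm{ACC}\}$ (object).

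### 3.2 Result (i): forms inherit the message probabilities

The limit can be computed by hand. Initially every form is **free**. At stage $r=1,2,\ldots$, place a counter at the head of the list of $m_r$ and move it by these rules.

- **Stop.** If the current form is free, it becomes **taken** and is named $u_r$. The message on whose list the counter stands is its **holder**.
- **Advance.** If the form is taken and is not last on the current list, move to the next form on that list.
- **Jump.** If the form is taken and is last on the current list, move to its holder's list, at the place just after that form.

Appendix A shows that this procedure is well defined and that at most one counter jumps at any form. Let $b_r=p_j$ if counter $j$ jumps at $u_r$, which requires $j>r$. Let $b_r=0$ if no counter does. Define

$$\pi(\text{holder of }u_r,\ u_r)=p_r-b_r, \qquad\text{and}\qquad \pi(u_r,u_r)=b_r\ \text{ if } b_r>0. \tag{3}$$

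All other values of $\pi$ are zero. We write $\pi(u)=\sum_m\pi(m,u)$.

**Theorem 1 (Conservation of Frequencies).** *Suppose (1) holds in the production algorithm of Section 3.1. Then, for any start values,*

*a) $Q_k$ converges almost surely to $\pi$, in total variation;*

*b) $\pi(u_r)=p_r$ for every $r$, and all other forms have probability 0;*

*c) if $\pi(u)>0$ and $v\subsetneq u$, then $\pi(v)>\pi(u)$;*

*d) under $\pi$, each form expresses at most two messages.*

The reason can be seen at a single form $u$. Suppose that the message whose full form is $u$ arrives there at rate $b$, and that its strongest rival arrives at rate $a$. The first message has nowhere else to go. If $a<b$, the rival is driven out. If $a>b$, the rival's use of $u$ grows until $u$ has total frequency $a$, and the rival then continues down its list at rate $b$. Either way, the form keeps the larger rate and passes on the smaller. The system as a whole acts as a sorting network.

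### 3.3 Result (ii): when marking becomes categorical

Call a grammar **categorical** if each message has one form and no two messages share a form. The **greedy pairing** gives each of $m_1,m_2,\ldots$ in turn the first unused form on its own list. It fails if some message finds its list used up.

**Theorem 2 (Categoricalization).** *Under the assumptions of Theorem 1,*

*a) $\pi$ is categorical if and only if the greedy pairing does not fail, and then $\pi$ is that pairing;*

*b) this is the case whenever $m\subsetneq m'$ implies $p(m)>p(m')$.*

In particular, the outcome is categorical if no message's markers are contained in another's.

### 3.4 An example: case and number

Consider a noun that occurs more often as an object than as a subject. Suppose that a plural object is tried bare, then with ACC, then with PL, and then with both. The limit $\pi$ is as follows.

| message | $p$ | bare | ACC | PL | ACC, PL |
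|---|---|---|---|---|---|
| singular object | .4 | .1 | .3 | | |
| singular subject | .3 | .3 | | | |
| plural object | .2 | | | .1 | .1 |
| plural subject | .1 | | | .1 | |
| **total** | | **.4** | **.3** | **.2** | **.1** |

Counter 1 takes the bare form. Counter 2 jumps to the list of the singular object and takes ACC. Counter 3 takes PL, and counter 4 jumps and takes the longest form. Accusative marking stays optional, yet the column totals reproduce the message probabilities.

## 4 The emergence of efficiency

We now compare the learned grammar with every grammar that the same markers allow. The competitor may be designed with full knowledge of $p$. It may use free variation, and it may give up information to save markers.

**Theorem 3 (Emergence of Efficiency).** *Under the assumptions of Theorem 1, with entropies in bits,*

*a) $H_\pi(M\mid U)\le 1$;*

*b) $|u|\le\log_2(1/\pi(u))$ for every form in use, and $L(\pi)\le\frac12H(M)$;*

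*c) there is an absolute constant $C$ such that every grammar $Q$ satisfies*

$$\sqrt{L(\pi)}\ \le\ \sqrt{L(Q)}+C\sqrt{1+H_Q(M\mid U)}. \tag{4}$$

Let $L^*$ be the infimum of the mean lengths of grammars that lose at most one bit. Parts a) and c) give

$$L^*\ \le\ L(\pi)\ \le\ L^*+O\!\left(1+\sqrt{L^*}\right). \tag{5}$$

The error term does not depend on the number of messages, the number of markers or the entropy. This matters because, with a large inventory, $L^*$ can be far below $H(M)$.

Our proof gives $C=200$, so part c) is informative only for long utterances. Parts a) and b) are informative at every size. The factor $\frac12$ in b) is best possible: if all subsets of $n$ markers are messages, with nearly equal probabilities, then $L(\pi)$ is close to $n/2$ and $H(M)$ is close to $n$.

The idea behind c) is that short forms cannot be both plentiful and exhausted. Suppose a designer could give many messages distinct forms much shorter than the ones they learned. We show that those messages then have a far larger supply of forms of intermediate length. All of these were passed over in learning, so all must be taken. But by the conservation law there are only as many taken forms as messages.

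**Theorem 4 (Limits of Efficiency).** *There are finite models satisfying (1), with $L(\pi)$ arbitrarily large, in which $\pi$ is categorical and another categorical grammar $Q$ has*

$$L(Q)\le L(\pi)-\tfrac1{25}\sqrt{L(\pi)}.$$

So learning can miss the optimum, and (5) gives the correct order of the worst shortfall.

## 5 Conclusion

The efficiency that WSE observed for one marker belongs to form competition in general. Speakers who try short forms first, and accept them according to past usage, arrive at a grammar that loses at most one bit and is asymptotically as short as any grammar with that property. The model also makes an exact prediction that could be tested on annotated corpora: within a paradigm, the ranked frequencies of forms should match the ranked frequencies of messages, even where marking is optional.

The assumptions limit these conclusions. Without (1) the limit can be random, since two equally likely messages can share a form as in a Pólya urn. We have not treated forgetting, markers of unequal cost, or speakers with different lists, and we give no bound on the time needed for convergence.

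## References

Argiento, R., R. Pemantle, B. Skyrms and S. Volkov. 2009. Learning to signal: Analysis of a micro-level reinforcement model. *Stochastic Processes and their Applications* 119.

Beggs, A. 2005. On the convergence of reinforcement learning. *Journal of Economic Theory* 122.

Blutner, R. 2000. Some aspects of optimality in natural language interpretation. *Journal of Semantics* 17.

de Bruijn, N. G., C. van Ebbenhorst Tengbergen and D. Kruyswijk. 1951. On the set of divisors of a number. *Nieuw Archief voor Wiskunde* 23.

Ferri, C., D. Garigliotti, B. Håvardstun, J. Hernández-Orallo and J. A. Telle. 2024. When redundancy matters: Machine teaching of representations. arXiv preprint.

Gibson, E., et al. 2019. How efficiency shapes human language. *Trends in Cognitive Sciences* 23.

Greenberg, J. 1966. *Language Universals, with Special Reference to Feature Hierarchies*. Mouton.

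Harper, L. H. 1964. Optimal assignments of numbers to vertices. *Journal of the Society for Industrial and Applied Mathematics* 12.

Haspelmath, M. 2021. Explaining grammatical coding asymmetries: Form-frequency correspondences and predictability. *Journal of Linguistics* 57.

Hillion, E. 2014. Entropy along $W_{1,+}$-geodesics on graphs. arXiv preprint.

Horn, L. 1984. Toward a new taxonomy for pragmatic inference. In D. Schiffrin (ed.), *Meaning, Form, and Use in Context*. Georgetown University Press.

Hu, Y., B. Skyrms and P. Tarrès. 2011. Reinforcement learning in signaling game. arXiv:1103.5818.

Lehman, E. and D. Ron. 2001. On disjoint chains of subsets. *Journal of Combinatorial Theory A* 94.

Pemantle, R. 2007. A survey of random processes with reinforcement. *Probability Surveys* 4.

Samson, P.-M. 2022. Entropic curvature on graphs along Schrödinger bridges at zero temperature. *Probability Theory and Related Fields* 184.

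Shearer, J. W. 2025. Coordination games with sequential stochastic learning and language emergence. *Proceedings of the Annual Meeting of the Cognitive Science Society*.

Wechsler, S., J. W. Shearer and K. Erk. 2025. The emergence of grammar through reinforcement learning. arXiv:2503.01635.

# Appendices

## A Convergence: proofs of Theorems 1 and 2

A **position** is a pair $(m,u)$ with $m$ a message and $u\subseteq m$. Its **flow** after $k$ utterances is

$$f_k(m,u)=p(m)\prod_{v\text{ before }u\text{ on the list of }m}\bigl(1-x_k(m,v)\bigr).$$

This is the conditional probability that the next speaker has message $m$ and reaches $u$. Hence $Q_k(m,m)=f_k(m,m)$. For $u\ne m$, $Q_k(m,u)$ is $f_k(m,u)$ minus the flow at the next position on the list.

A message $m\supsetneq u$ is a **visitor** of $u$, and $x_k(m,u)$ is its **share**. All limits in this appendix are almost sure.

**Proof of Theorem 1.** We first describe the routes of the counters, and then use Lemma 1 below to follow the flows along them.

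*The routes.* After stage $r$, call $(h,u)$ a *holding position* if $u$ is taken and $h$ is its holder. Define a directed graph $G_r$ on positions with two kinds of arrow:

- from each position that is neither holding nor last on its list, to the next position on that list;
- from $(u,u)$ to the position after $(h,u)$, whenever $u$ is a message and the form $u$ has a holder $h\neq u$.

Each position has at most one incoming and one outgoing arrow, and heads of lists have no incoming arrow.

No path meets the same form twice. Indeed, a path visits the lists of a strictly increasing sequence of messages. Every form it meets up to a jump from $(u,u)$ is a subset of $u$, and no subset of $u$ comes after $u$ on the new list. Also, every path traced backward ends, since a message has finitely many subsets.

We claim that the route of each counter $j\le r$ is the maximal path of $G_r$ from the head of the list of $m_j$, and that it contains only forms among $u_1,\dots,u_j$. Assume this for $r-1$. The path of $G_{r-1}$ from the head of the list of $m_r$ is disjoint from the earlier routes, so it contains no holding position. It therefore continues at every taken form, exactly as the rules Advance and Jump prescribe. Since it repeats no form, it reaches a free form $u_r$. Passing to $G_r$ changes only arrows that leave positions with form $u_r$, and the claim follows.

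So the procedure is well defined and the routes are disjoint. In particular, at most one counter jumps at any form.

*The flows.* We prove the following by induction on $r$.

(i) For each arrow $e\to e'$ of $G_r$, $\limsup f_k(e')\le\limsup f_k(e)$. If the form of $e$ is among $u_1,\dots,u_r$, then also $\liminf f_k(e')\ge\liminf f_k(e)$.

(ii) A position with no incoming arrow in $G_r$, other than the head of a list, has flow tending to 0.

For $r=0$ these hold because flows do not increase along a list. Assume them for $r-1$, and let $e^*=(h,u_r)$ be the end of route $r$. The route starts with the constant flow $p_r$ and passes only taken forms before $e^*$. By (i), $f_k(e^*)\to p_r$.

Let $e$ be any other position with form $u_r$, and trace it backward in $G_{r-1}$. We cannot reach the head of the list of $m_j$ with $j<r$, since route $j$ does not contain $u_r$. We cannot reach that of $m_r$, since no path repeats a form. So (i) and (ii) give $\limsup f_k(e)\le p_{r+1}$. Only finitely many messages have probability above $p_{r+1}$, so the same bound holds for the supremum of the flows over all such $e$.

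Now apply Lemma 1 with $q=p_r$ and $q'=p_{r+1}$, using part a) if $h=u_r$ and part b) otherwise. Every visitor of $u_r$ other than $h$ has vanishing share. This gives (i) for the arrows leaving those visitors' positions. If $h\ne u_r$, part b) also gives (i) for the new arrow when $u_r$ is a message, and (ii) for the position after $e^*$ when it is not. The induction is complete.

*The limit.* By (i), a position on route $j$ has limiting flow $p_j$. A position on no route has $\limsup f_k\le p_{r+1}$ for every $r$, by tracing it backward in $G_r$. Its flow therefore tends to 0.

Thus every $Q_k(m,u)$ converges. Lists are finite, so the limit has message distribution $p$, and the convergence holds in total variation.

A form that is never taken lies on no route and has limiting probability 0. At $u_r$, visitors other than the holder contribute 0. If the holder is $u_r$ itself, it contributes $p_r$. Otherwise the holder arrives with limiting flow $p_r$. By Lemma 1b it leaves with flow $b_r$, which is the limiting flow at $(u_r,u_r)$ if that position exists and 0 if not. This is (3), and a), b) and d) follow.

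For c), let $v\subsetneq u_r$ and let $h$ hold $u_r$. The position $(h,v)$ precedes $(h,u_r)$, so its limiting flow is at least $p_r$. It therefore lies on a route $j\le r$. Hence $v=u_i$ for some $i<r$, and $\pi(v)=p_i>p_r$. ∎

**Proof of Theorem 2.** Until some counter jumps, the procedure coincides with the greedy pairing. The first jump occurs exactly when that pairing fails. With no jumps, (3) pairs $m_r$ with $u_r$. A jump at $u_r$ gives $0<b_r<p_r$, so $u_r$ is ambiguous. This proves a).

If the greedy pairing first fails at $m_r$, then the form $m_r$ was given to some $m_j$ with $j<r$. So $m_r\subsetneq m_j$ and $p_r<p_j$, contrary to the hypothesis of b). ∎

**Lemma 1.** *Fix a form $u$ and numbers $q>q'\ge0$. Let $\beta_k=f_k(u,u)$ if $u$ is a message, and $\beta_k=0$ otherwise.*

*a) Suppose $\beta_k\to q$, and the flows of the visitors at $u$ are uniformly at most $q'+o(1)$. Then the total share of the visitors tends to 0.*

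*b) Suppose $f_k(h,u)\to q$ for one visitor $h$, and all other flows at $u$, including $\beta_k$, are uniformly at most $q'+o(1)$. Then the total share of the other visitors tends to 0. Moreover, all limit points of $f_k(h,u)(1-x_k(h,u))$ lie in $[\liminf\beta_k,\ \limsup\beta_k]$.*

**Proof.** Let $N_k$ be the total count of the form $u$. Let $B_k=c_k(u,u)$, or 0 if $u$ is not a message. Let $R_k$ be the total count of the visitors, excluding $h$ in part b).

Put $\tau_k=\sum_{l<k}1/N_l$. This tends to infinity because $N_l\le N_0+l$. The strong law for martingales gives

$$B_k=\sum_{l<k}\beta_l+o(k).$$

The count $R_k$ increases with conditional probability at most $(q'+o(1))R_k/N_k$. Unless it is identically zero, Lemma 2 gives

$$\log R_k\le(q'+o(1))\,\tau_k .$$

In part a), $N_k\ge B_k=(q+o(1))k$. Hence $\tau_k\le(1/q+o(1))\log k$ and $R_k=o(k)$, as required.

In part b), write $A_k=c_k(h,u)$ and $a_k=f_k(h,u)$. Lemma 2 gives $\log A_k=(q+o(1))\tau_k$, so $R_k/A_k\to0$. It also shows that

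$$\log\frac{A_k}{k}-\sum_{1\le l<k}\Bigl(\frac{a_l}{N_l}-\frac1l\Bigr)$$

converges. Put $\delta=(q-q')/3$. For large $l$, the inequality $A_l\le\delta l$ implies $N_l\le(q'+2\delta)l$, and then the summand is positive. So $\log(A_l/l)$ can fall only by a bounded amount during any late stretch on which $A_l\le\delta l$. In a single step it falls by at most $1/l$. Hence $\liminf A_k/k>0$.

It follows that $z_k=B_k/A_k$ is bounded. Its increments are at most $(1+z_k)/A_k=O(1/k)$ in absolute value. Their conditional variances are therefore summable, and the martingale part of $z_k$ converges. With $g(z)=qz/(1+z)$, the conditional mean increment is

$$\frac{\beta_k}{A_k}-\frac{z_k}{A_k+1}\cdot\frac{a_kA_k}{N_k}=\frac{\beta_k-g(z_k)+o(1)}{A_k}.$$

Suppose $g(z^*)>\limsup\beta_k$. For some $\eta>0$ and all large $k$, this mean is at most $-\eta/A_k$ whenever $z_k\ge z^*$. Since $\sum1/A_k=\infty$, the process falls below $z^*$ infinitely often. Its late excursions above $z^*$ have vanishing height, because the steps tend to 0 and the martingale part converges. So $\limsup z_k\le z^*$, and hence $\limsup g(z_k)\le\limsup\beta_k$.

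The same argument with the inequalities reversed gives $\liminf g(z_k)\ge\liminf\beta_k$. Finally, $a_k(1-A_k/N_k)=g(z_k)+o(1)$. ∎

**Lemma 2.** *Let an adapted count $Y_k$ start at a constant $Y_0>0$. Suppose it increases by 1 with conditional probability $\lambda_kY_k$ and otherwise stays fixed. Then $\log Y_k-\sum_{l<k}\lambda_l$ converges almost surely.*

**Proof.** Put $Z_k=\sum_{l<k}(Y_{l+1}-Y_l)/Y_l$. Then $Z_k-\sum_{l<k}\lambda_l$ is a martingale whose variance is at most $\sum_{n\ge0}(Y_0+n)^{-2}$, so it converges. Also $Z_k-\log Y_k$ converges, because $0\le 1/y-\log(1+1/y)\le1/(2y^2)$. ∎

## B Efficiency: proof of Theorem 3

**Proof.** Part a) follows from Theorem 1d. For the other parts we use Lemmas 3 and 4 below.

Let $D_r=\{u_1,\dots,u_r\}$, and let $\varphi_r$ be the bijection of Lemma 3. Choose a random rank $\rho$ with

$$P(\rho=r)=r(p_r-p_{r+1}),$$

and then choose $M$ uniformly from $m_1,\dots,m_\rho$. Then $M$ has distribution $p$. Moreover,

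$$\mathrm E\,|\varphi_\rho(M)|=\sum_r(p_r-p_{r+1})\sum_{j\le r}|u_j|=\sum_jp_j|u_j|=L(\pi). \tag{6}$$

*Part b).* By Theorem 1c, $D_r$ is closed under subsets. Hence $2^{|u_r|}\le r\le1/p_r$, which is the first assertion.

Now draw a form uniformly from $D_r$ and reveal, one marker at a time, whether it is present. Each marker has conditional probability $q\le\frac12$ of being present, since deleting it is an injection into $D_r$ that preserves what has been revealed. Its conditional entropy is therefore at least $2q$ bits. By the chain rule, the mean length on $D_r$ is at most $\frac12\log_2r$. So (6) gives

$$L(\pi)\le\tfrac12\,\mathrm E\log_2\rho=\tfrac12H(M\mid\rho)\le\tfrac12H(M).$$

*Part c).* For each form $u$ used by $Q$, rank its messages by decreasing $Q(m\mid u)$, breaking ties arbitrarily. The rank $j(m,u)$ is at most $1/Q(m\mid u)$.

For each message $m$, draw a form $o(m)$ from $Q(\cdot\mid m)$, independently of $(\rho,M)$, and put $j(m)=j(m,o(m))$. The pair $(o(m),j(m))$ determines $m$.

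Apply Lemma 4 to $m_1,\dots,m_r$, with $D=D_r$ and $\ell(m)=|\varphi_r(m)|$. Its hypothesis on $D$ holds by Lemma 3, because shorter forms are listed first. Multiply by $p_r-p_{r+1}$, sum over $r$, and take expectations:

$$\mathrm E\Bigl(\sqrt{|\varphi_\rho(M)|}-\sqrt{|o(M)|}\Bigr)_+^2\ \le\ 200^2\bigl(1+\mathrm E\ln j(M)\bigr)\ \le\ 200^2\bigl(1+H_Q(M\mid U)\bigr).$$

Since $\mathrm E|o(M)|=L(Q)$, inequality (4) follows from (6) and the triangle inequality in $L^2$. ∎

**Lemma 3.** *For each $r$ there is a bijection $\varphi_r:\{m_1,\dots,m_r\}\to D_r$ such that $\varphi_r(m)\subseteq m$ and every form before $\varphi_r(m)$ on the list of $m$ belongs to $D_r$.*

**Proof.** Let $\varphi_r(m)$ be the last form on the list of $m$ at which its limiting flow is at least $p_r$. That position and all earlier ones lie on routes $1,\dots,r$, so their forms belong to $D_r$.

Suppose $\varphi_r(m)=u\ne m$. The flow of $m$ drops at $u$, so $m$ is the holder of $u$. If $u$ is also a message, the limiting flow at $(u,u)$ equals the flow with which $m$ leaves $u$, and this is below $p_r$. So the message $u$ is not mapped to $u$. Thus $\varphi_r$ is injective, and hence bijective. ∎

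**Lemma 4.** *Let $\mathcal M$ be a family of $r$ finite sets, and let $0\le\ell(m)\le|m|$ be integers. Suppose a family $D$ of at most $r$ sets contains every $u\subseteq m$ with $|u|<\ell(m)$, for every $m\in\mathcal M$. Let $m\mapsto(o(m),j(m))$ be injective, where $o(m)\subseteq m$ and $j(m)$ is a positive integer. Then*

$$\sum_{m\in\mathcal M}\Bigl(\sqrt{\ell(m)}-\sqrt{|o(m)|}\Bigr)_+^2\ \le\ 200^2\sum_{m\in\mathcal M}\bigl(1+\ln j(m)\bigr).$$

**Proof.** Write $d=\ell(m)-|o(m)|$. The term of $m$ is zero if $d\le0$, and otherwise is at most $d^2/\ell(m)\le d$. So each set with $d<64$ contributes at most 64.

If $d\ge64$, assign $m$ to the class $(w,a)$ defined as follows. The number $w\ge16$ is the power of two with $4w\le d<8w$. The number $a$ is the multiple of $w$ with $a\le|o(m)|<a+w$. Put

$$b=a+4w,\qquad y=w^2/b.$$

Then $b\le\ell(m)$, and the term of $m$ is at most $64y$. Sets with $y\le1$ or $y\le24\ln j(m)$ contribute at most $64+1536\ln j(m)$ each. Call the remaining sets *exceptional*. They have $y>1$ and $j(m)<e^{y/24}$.

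Fix a class, and let $n_{w,a}$ be the number of members of $D$ with size in $[a,a+3w]$. Group the exceptional sets of the class by the value of $j(m)$, and by the integer $i\ge0$ for which

$$a+W\le|m|<a+2W,\qquad W=2^{i+2}w.$$

The map $o$ is injective on each group, so Lemma 5 applies. The subsets counted there have size at most $a+3w<b$, so they belong to $D$. With $x=2w/b\le\frac12$, the group therefore has at most $n_{w,a}(1+2^ix)^{-w/8}$ members.

Note that $xw=2y$. The bound $\ln(1+x)\ge2x/3$ and Bernoulli's inequality give, respectively,

$$(1+2^ix)^{w/16}\ge e^{y/12},\qquad (1+2^ix)^{w/16}\ge 2^iy/8.$$

Multiply these bounds and sum over $i$ and $j$. The class has at most $(16/y)\,e^{-y/24}\,n_{w,a}$ exceptional sets. Together they contribute at most

$$1024\,e^{-y/24}\,n_{w,a}. \tag{7}$$

It remains to sum (7) over classes with $y>1$. Fix a member of $D$, of size $s$. For each $w$ it is counted in $n_{w,a}$ for at most four values of $a$, and each of these has $s+w\le b\le s+4w$. Put $y_w=w^2/(s+4w)$. Then $y_w\le y\le4y_w$, so only those $w$ with $y_w>\frac14$ occur. Also $y_{2w}\ge2y_w$. This member of $D$ therefore accounts for at most

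$$4096\sum_{i\ge0}\exp(-2^i/96)<4096\cdot8 .$$

Since $|D|\le r$ and $4096\cdot8+64<200^2$, the lemma follows. ∎

**Lemma 5.** *Let $a\ge0$, $w\ge1$ and $W\ge4w$ be integers. Let $\mathcal G$ be a finite family of sets, and let $o$ be an injective map on $\mathcal G$ with*

$$o(m)\subseteq m,\qquad a\le|o(m)|\le a+w,\qquad a+W\le|m|\le a+2W.$$

*Then the number of sets with size in $[a,a+3w]$ that are contained in some member of $\mathcal G$ is at least*

$$|\mathcal G|\left(1+\frac{W}{2(a+4w)}\right)^{w/8}.$$

**Proof.** We may assume that $\mathcal G$ is nonempty. Entropies in this proof use natural logarithms.

*A random chain.* Introduce a blank symbol which, unlike a marker, may be repeated. Put $n=a+w$ and $T=2W$. Pad each $o(m)$ with blanks to size $n$, and pad each $m$ to size $n+T$. The former receives at most $w$ blanks and the latter at least $w$, so the inclusion is preserved.

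Consider random chains $U_0\subset U_1\subset\dots\subset U_T$ of padded sets, in which step $s$ adds one symbol $X_s$. Require $U_0$ to be uniform on the padded sets $o(m)$, and $U_T$ to be uniform on the padded sets $m$. The two ends need not come from the same $m$. The admissible distributions form a nonempty compact convex set on a finite space. Choose the unique one of maximum entropy. It has two properties.

- It is Markov. The Markov chain with the same distributions of consecutive pairs is admissible and has at least as much entropy.
- It is invariant under permutations of $X_1,\dots,X_T$. Such a permutation preserves both ends of the chain and preserves entropy.

By the second property, every $X_s$ is a marker with the same probability $\theta$. Since $T\theta$ is the mean of $|m|-|o(m)|$ over $\mathcal G$,

$$\theta\ge\frac{W-w}{2W}\ge\frac38,\qquad\text{so}\qquad\theta^2\ge\frac18 .$$

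*Concavity.* Put $H_s=H(U_s)$, so that $H_0=H_T=\ln|\mathcal G|$. Expanding $H(U_{s-1},U_s)$ in two ways gives

$$H_s-H_{s-1}=H(X_s\mid U_{s-1})-H(X_s\mid U_s).$$

Let $1\le s<T$. Exchanging $X_s$ and $X_{s+1}$ leaves $U_{s-1}$ and $U_{s+1}$ unchanged, so

$$H(X_s\mid U_{s-1})=H(X_{s+1}\mid U_{s-1}),\qquad H(X_{s+1}\mid U_{s+1})=H(X_s\mid U_{s+1}).$$

The Markov property gives

$$H(X_{s+1}\mid U_s)=H(X_{s+1}\mid U_{s-1},X_s),\qquad H(X_s\mid U_s)=H(X_s\mid U_{s+1},X_{s+1}).$$

Combining these identities,

$$\kappa_s:=2H_s-H_{s-1}-H_{s+1}=I(X_s;X_{s+1}\mid U_{s-1})+I(X_s;X_{s+1}\mid U_{s+1}). \tag{8}$$

Both terms are nonnegative. To bound the second, fix a value of $U_{s+1}$. The symbols $X_s$ and $X_{s+1}$ then have a common distribution, giving probability $q_i$ to marker $i$. They are never the same marker, whereas independent copies would be with probability $\sum_iq_i^2$. Their mutual information is therefore at least

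$$-\ln\Bigl(1-\sum_iq_i^2\Bigr)\ \ge\ \sum_iq_i^2\ \ge\ \frac{(\sum_iq_i)^2}{n+s+1}.$$

The last step holds because $U_{s+1}$ contains at most $n+s+1$ markers. Averaging over $U_{s+1}$ and using Jensen's inequality,

$$\kappa_s\ge\frac{\theta^2}{n+s+1}\ge\frac1{8(n+s+1)} .$$

*The count.* Since $H_0=H_T$, summing second differences gives

$$H_t-H_0=\sum_{s=1}^{T-1}\frac{\min(s,t)\,\bigl(T-\max(s,t)\bigr)}{T}\,\kappa_s .$$

Take $t=2w$ and keep only the terms with $2w\le s\le W$. Their coefficients are at least $w$. Hence

$$H_{2w}-\ln|\mathcal G|\ \ge\ \frac w8\ln\frac{a+w+W+2}{a+3w+1}\ \ge\ \frac w8\ln\Bigl(1+\frac W{2(a+4w)}\Bigr).$$

The padded set $U_{2w}$ has the fixed size $a+3w$, so it is determined by its markers. These form a set with size in $[a,a+3w]$ that is contained in a member of $\mathcal G$. There must be at least $e^{H_{2w}}$ such sets. ∎

## C The limits of efficiency: proof of Theorem 4

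**Proof.** Take markers $1,\dots,n$ and $z$, with $n$ odd. Write $S+z$ for $S\cup\{z\}$.

By de Bruijn, van Ebbenhorst Tengbergen and Kruyswijk (1951), the subsets of $\{1,\dots,n\}$ can be partitioned into

$$K=\binom n{(n-1)/2}\le \frac{2^n}{\sqrt n}$$

symmetric chains. Such a chain has the form $S_1\subset\dots\subset S_{2t}$, with consecutive sizes and $|S_1|+|S_{2t}|=n$. Its members of size below $n/2$ are $S_1,\dots,S_t$. The mean of $t$ over the chains is $\bar t=2^{n-1}/K\ge\sqrt n/2$.

From each chain take $3t$ messages: $S_i+z$ for all $i$, and $S_i$ for $i>t$. Define an injective pairing $\varphi$ by

$$S_{2i-1}+z\mapsto S_i,\qquad S_{2i}+z\mapsto S_i+z\quad(i\le t),\qquad\qquad S_i\mapsto S_i\quad(i>t).$$

Its image consists of all sets without $z$, together with all $S+z$ for which $|S|<n/2$.

Give the messages distinct, nearly equal probabilities, with larger probabilities for smaller $|\varphi(m)|$. On the list of $m$, put $\varphi(m)$ first among the forms of its length.

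Every subset of $m$ shorter than $\varphi(m)$ lies in the image of $\varphi$. This is clear if $z\notin m$, and otherwise it follows from $|\varphi(m)|\le(n+1)/2$. Such a subset is the image of a more probable message. By induction the greedy pairing is $\varphi$, and by Theorem 2 so is $\pi$.

Now put $g=\lfloor t/2\rfloor$ in each chain, and define $Q$ by changing $\varphi$ as follows:

$$S_i\mapsto S_{i-g}\quad(i>t),\qquad\qquad S_i+z\mapsto S_{i-(t-g)}+z\quad(i>2(t-g)).$$

This is again an injective choice of subsets. In its image, the forms $S_{2t-g+1},\dots,S_{2t}$ are replaced by $S_{t+1}+z,\dots,S_{t+g}+z$. The number of markers saved in the chain is

$$g(t-g-1)\ge\frac{(t-1)(t-2)}4 .$$

There are $3K\bar t$ messages. By convexity, the mean saving under equal probabilities is at least

$$\frac{(\bar t-1)(\bar t-2)}{12\,\bar t}\ \ge\ \frac{\sqrt n}{24}-\frac14 .$$

For large $n$, and probabilities close enough to equal, it follows that $L(\pi)-L(Q)\ge\sqrt n/25$. In particular $L(\pi)$ tends to infinity with $n$. Since $L(\pi)\le n$, the theorem follows. ∎
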